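# The Sharp Gap Threshold for Core-Based Clusterability of $k$-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kłopotek proposed to certify a $k$-means clustering a posteriori by two gaps: a wide one between the cluster cores and a narrow one between the whole clusters. We determine asymptotically how small these gaps can be.

Let the cores have radius $r$ and carry all but a share $\mathfrak p$ of the variance. Let the centres be at least $D$ apart, and the whole clusters at least $h$ apart. For large $D$, global optimality is forced when the product $Dh$ exceeds $\gamma\,\mathfrak p r^2/(1-\mathfrak p)$, and not below this value. We find $\gamma$ in closed form for every number $k$ of clusters and every ratio $\rho$ of their cardinalities.

When $h$ is the core diameter, as Kłopotek proposed, the necessary and sufficient gap between the cores is $(1+o(1))\frac{\mathfrak p}{4(1-\mathfrak p)}k\rho r$. The published gap is larger than needed by a factor of order $k$ for equal clusters, and too small for very unequal ones. We also find the threshold when $k$ is comparable to $(D/r)^2$ or larger, and the conditions under which one run of $k$-means++ discovers the partition.

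## 1. Introduction

A run of $k$-means++ ends in a local minimum, and the user would like to know whether it is the global one. Kłopotek [1] suggested answering this by measuring the radii, cardinalities and gaps of the clusters returned.

His first criterion requires wide empty regions between the clusters. His second, core-based criterion lets some points lie in those regions. Only the cores must be far apart, and the whole clusters are separated by a gap of the size of a core. For $k$ equal clusters the gap required between the cores is of order $k^2r$. The first open problem in [1] asks for tight bounds on the gaps.

We solve this problem, asymptotically, for the core-based criterion. The obstacle to small gaps is a collective effect. One cluster has too few outlying points to pull a neighbouring centre far. But $k-1$ clusters can have a common neighbour and pull its centre in nearly the same direction. The centre then moves far enough to capture the outlying points of all of them.

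The results are the following.

- The two gaps trade off along a hyperbola. We determine its constant for every $k$ and every ratio of cardinalities (Theorems 1 and 2).
- With the narrow gap of [1], the gap between the cores has to be linear both in $k$ and in the ratio of cardinalities, and this suffices (Corollary 1).
- For very many clusters the hyperbola gives way to an explicit limiting curve. In particular, if the centres are fewer than $2\sqrt2$ cluster radii apart, no shrinking of the cores forces optimality for all $k$. The constant $2\sqrt2$ is exact (Theorem 3).
- For sufficiently distant cores, one run of $k$-means++ replaces the roughly $(1-\mathfrak p)^{-(k-1)}$ runs used in [1] (Theorem 4).

Section 2 recalls earlier work. Section 3 constructs the examples, and Section 4 proves the inequality that makes them extremal. Section 5 derives the optimality criterion. Section 6 treats very many clusters and Section 7 treats $k$-means++. Sections 8 and 9 contain a discussion and conclusions.

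## 2. Gaps and margins in the previous work

Ben-David [3] pointed out that the usual notions of clusterability refer to an optimal clustering, which makes them difficult to test. One example is the separatedness of Ostrovsky et al. [4]. Several conditions avoid this by referring only to a given partition.

*Gaps between enclosing balls.* For equal clusters with no points outside the cores, Kłopotek [2] later reduced the gap to $r(\sqrt{k-1}+3)$. Li and Cao [11] treat two balls of unequal mass. Iguchi et al. [7] showed that two equal clusters in unit balls need not be optimal when their centres are closer than $1+\sqrt3$. Their example hands a group of collocated points to the neighbouring cluster, and we use the same device.

*Margins around bisectors.* Kumar and Kannan [5] and Awasthi and Sheffet [6] recover a target partition whose points stay away from the hyperplanes bisecting pairs of centres. Iguchi et al. [7] and Li et al. [8] certify optimality through the Peng–Wei semidefinite relaxation.

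The work [8] is the closest to ours. Let $\|X_l\|$ be the operator norm of the centred data matrix of cluster $l$, and $n_l$ its cardinality. Let $D_{ij}$ be the distance between centres $i$ and $j$. Let $h_{ij}/2$ be the least distance from a point of these two clusters to their bisector, all points lying on the correct side. By [8, Theorems 3.1 and 3.3], the partition is optimal if
$$h_{ij}^2>\Big(\frac1{n_i}+\frac1{n_j}\Big)\sum_l\|X_l\|^2\qquad\text{for all }i\ne j, \tag{1}$$
and it can solve the relaxation only if
$$D_{ij}h_{ij}\ge\Big(\frac1{n_i}+\frac1{n_j}\Big)\max_l\|X_l\|^2\qquad\text{for all }i\ne j. \tag{2}$$
So the product of distance and margin has appeared before, in connection with the relaxation. The margin required by (1), however, does not decrease as the centres move apart.

*Approximate certificates.* Meilă [9] bounds the distance from a given partition to an optimal one. Our concern is exact optimality.

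We now fix notation. A data set is a finite multiset in a Euclidean space. The cost of a partition $\mathcal C=\{C_1,\dots,C_k\}$, $k\ge2$, with gravity centres $\mu_i$ is
$$Q(\mathcal C)=\sum_i\sum_{x\in C_i}\|x-\mu_i\|^2 .$$
The cost of a set of centres is the sum of squared distances from the data points to their nearest centres. A partition is *stable* if each point is at least as close to its own gravity centre as to any other. Global minima are stable.

The $k$-means++ algorithm [10] draws its first seed uniformly from the data. It draws each further seed with probability proportional to the squared distance from the nearest earlier seed. It then alternates assignment and centre update until the partition is stable. These steps never increase the cost. The only outside result our proofs use is the theorem of Arthur and Vassilvitskii [10]: the expected cost of the seeds is at most $8(\ln k+2)$ times the optimal cost.

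## 3. Insufficiency of wide gaps between cores

Fix $r>0$, $\mathfrak p\in(0,1)$ and a rational $\rho\ge1$, and put
$$\sigma^2=\frac{r^2}{1-\mathfrak p},\qquad \tau=\mathfrak p\sigma^2 .$$
Write $n_i=|C_i|$, $m=\min_i n_i$, $D_{ij}=\|\mu_i-\mu_j\|$ and $D_i=\min_{j\ne i}D_{ij}$. The *core* of $C_i$ consists of its points within distance $r$ of $\mu_i$.

**Definition 1.** Let $D>0$ and $h\ge0$. A partition with all $n_i\le\rho m$ is *$(D,h)$-separated* if, for every $i$:

- (a) the core contributes at least the share $1-\mathfrak p$ of $\sum_{x\in C_i}\|x-\mu_i\|^2$;
- (b) $D_i\ge D$;
- (c) every point of $C_i$ is within $(D_i-h)/2$ of $\mu_i$.

It is *uniformly* $(D,h)$-separated if (c) holds with the common radius $(D-h)/2$.

Condition (a) is the core condition of [1, Theorem 4]. Condition (b) says that the gap between the cores is at least $g=D-2r$. Condition (c) says that any two clusters fit into two equal balls around their centres with a gap of at least $h$. This is the setting of [1, Theorem 3], where $h=2r$. From (a) we get
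$$\sum_{x\in C_i}\|x-\mu_i\|^2\le n_i\sigma^2,\qquad \sum_{x\in C_i\setminus\text{core}}\|x-\mu_i\|^2\le n_i\tau. \tag{3}$$

Put $t=k-2$ and $s=\sqrt{t(t+1)/2}$. The threshold constant is
$$\boxed{\ \gamma=1+\max\Big\{\frac{k\rho}{2},\ \frac{(\rho s+1)^2}{\rho t+1}\Big\}.\ } \tag{4}$$
For $\rho=1$ and $k=2,3,4,5$ it is $2,\ 3,\ 3.48\ldots,\ 3.97\ldots$. The inequality $4s\le3t+1$ gives
$$1+\frac{k\rho}2\le\gamma\le\frac32+\frac{k\rho}2,$$
with equality on the left when $k=2$ or $\rho\ge2$.

**Theorem 1.** For every $\eta\in(0,1)$ there is $K=K(\eta,\mathfrak p)$ with the following property. For any $k$ and $\rho$, if
$$D\ge K\sigma\sqrt{k\rho}\qquad\text{and}\qquad 0\le Dh\le(1-\eta)\gamma\tau,$$
then some uniformly $(D,h)$-separated partition is not a global minimum of $Q$.

We begin with a formula for comparing $\mathcal C$ with another partition $\mathcal S=\{S_1,\dots,S_k\}$. A point of $C_i\cap S_j$ with $i\ne j$ is said to be *moved from $i$ to $j$*. Let $V_j=\sum_{x\in S_j}(x-\mu_j)$. Since $\mu_j$ is the gravity centre of $C_j$,
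$$V_j=\sum_{x\text{ moved to }j}(x-\mu_j)+\sum_{x\text{ moved from }j}(\mu_j-x). \tag{5}$$
The cost of $S_j$ is $\sum_{x\in S_j}\|x-\mu_j\|^2-\|V_j\|^2/|S_j|$. Therefore
$$Q(\mathcal S)-Q(\mathcal C)=\mathrm{Loss}-\mathrm{Gain}, \tag{6}$$
where
$$\mathrm{Loss}=\sum_{i\ne j}\ \sum_{x\in C_i\cap S_j}\big(\|x-\mu_j\|^2-\|x-\mu_i\|^2\big),\qquad \mathrm{Gain}=\sum_j\frac{\|V_j\|^2}{|S_j|}.$$

**A cluster with a lump.** Take points $\mu,z$ at distance $d\ge\max(r,\tau/r)$ and a positive rational $\varepsilon\le\tau/(d^2+\tau)$. Put $b=\varepsilon(\mu-z)/(1-\varepsilon)$, so that $\|b\|\le\tau/d\le r$. Place a fraction $\varepsilon$ of the cluster, called the *lump*, at $z$. Divide the other points equally between
$$\mu+b\pm\sqrt{r^2-\|b\|^2}\,v,$$
where $v$ is a unit vector in an extra dimension. The gravity centre is $\mu$, and the points outside the lump are at distance $r$ from it. Condition (a) holds because $\varepsilon d^2\le(1-\varepsilon)\tau$. We always choose $m$ so that all the cardinalities involved are integers.

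*Proof of Theorem 1.* We use two configurations. In both, a *hub* of cardinality $m$ is centred at $0$. *Donors* of cardinality $\rho m$ are centred at $Du_i$, where the $u_i$ are unit vectors with pairwise inner products $1/2$. A sum of $q$ such vectors has squared length $q(q+1)/2$. Let $\bar u$ be the unit vector in the direction of $\sum u_i$.

- The *star* has $k-1$ donors, each of which sends points to the hub.
- The *broom*, for $k\ge3$, has $t$ donors sending to the hub. The hub in turn sends points to a cluster of cardinality $m$ centred at $-D\bar u$.

All distances between centres are at least $D$. Each sender has a lump at distance $(D-h)/2$ from its centre, in the direction of its receiver. A cluster that sends nothing has all its points at its centre.

In this proof $o(1)$ refers to $K\to\infty$, uniformly in $k$ and $\rho$. We have $h/D\le\gamma\tau/D^2=o(1)$. So we may take $\varepsilon=(1-o(1))4\tau/D^2$, and then $\varepsilon k\rho=o(1)$. The partition is uniformly $(D,h)$-separated.

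Move every lump to its receiver. Let $mF$ be the total cardinality of the senders. Each moved point contributes exactly $Dh$ to the loss, so $\mathrm{Loss}=\varepsilon mFDh$.

By (5), $\|V_j\|\ge\varepsilon m\frac{D-h}2\lambda_j$, with the following values of $\lambda_j$:

- $\rho$ for a donor;
- $\rho\sqrt{k(k-1)/2}$ for the hub of the star;
- $\rho s+1$ for the hub of the broom;
- $1$ for the last cluster of the broom.

Also $|S_j|\le n_j(1+\varepsilon k\rho)$. Hence
$$\mathrm{Gain}\ge(1-o(1))\,\varepsilon m\tau\sum_j\frac{\lambda_j^2}{n_j/m}.$$
For the star, $F=(k-1)\rho$ and the sum equals $F(1+k\rho/2)$. For the broom, $F=\rho t+1$ and the sum equals $F+(\rho s+1)^2$. The better configuration therefore has $\mathrm{Gain}\ge(1-o(1))\varepsilon mF\gamma\tau$. This exceeds the loss when $K$ is large. ∎

Theorem 4 of [1] does not list the narrow gap among its hypotheses, although the text before it announces one. Theorem 1 shows that it cannot be omitted, however far apart the cores are.

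## 4. How far the centres can be pulled

We now show that no arrangement of centres and no pattern of moves does better than the star and the broom. Put $u_{ij}=(\mu_i-\mu_j)/D_{ij}$. In this section and the next, the constants implicit in $O(\cdot)$ are absolute.

**Lemma 1.** Suppose that $D_i\ge D$ and $1\le w_i\le\rho$ for all $i$, and that $\zeta\ge0$ is below a sufficiently small absolute constant. Let the numbers $f_{ij}\ge0$, $i\neq j$, satisfy $\sum_jf_{ij}\le w_i$, and let $f_{ij}=0$ unless $D_{ij}\le D_i+\zeta D$. Put
$$F=\sum_{i\ne j}f_{ij},\qquad \delta_j=\sum_if_{ij}u_{ij}+\sum_lf_{jl}u_{jl}.$$
Then
$$\sum_j\frac{\|\delta_j\|^2}{w_j}\le(1+O(\zeta))\,\gamma F .$$

*Proof.* **Reduction to a graph.** Cancelling $f_{ij}$ against $f_{ji}$ preserves every $\delta_j$ and does not increase $F$. So we may permit just one direction for each pair. The admissible $f$ then form a product of simplices. The left side minus any fixed multiple of $F$ is convex in $f$, so it suffices to consider extreme points.

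At an extreme point, each $i$ either sends nothing or sends $w_i$ along a single edge $e=(i\to j)$. Give this edge the weight $w_e=w_i$ and the vector $u_e=u_{ij}$. Each component of the resulting graph is of one of two kinds:

- a tree directed towards a root, with at most $k-1$ edges;
- a graph with one directed cycle, of length at least 3, and at most $k$ edges.

Let $G_j$ be the set of edges entering $j$, and let $I_j=\sum_{e\in G_j}w_eu_e$. Let $v_j$ be the vector of the edge leaving $j$, with $v_j=0$ at a root. Then $\delta_j=I_j+w_jv_j$. Since $w_j\ge1$,
$$\sum_j\frac{\|\delta_j\|^2}{w_j}\le F+\sum_j\big(\|I_j\|^2+2\langle I_j,v_j\rangle\big).$$

Put $\Gamma=\gamma-1$ and $A(G)=\sum_{e\in G}w_e$. Define the *excess* of the vertex $j$ as
$$\|I_j\|^2+2\langle I_j,v_j\rangle-\Gamma A(G_j).$$
Write $\lesssim$ for an inequality that holds up to $O(\zeta k\rho)$ times the weight of the edges involved. Since $k\rho\le2\gamma$, it is enough to show that each component has total excess $\lesssim0$.

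For $k=2$ there is at most one edge, and the excess is $w_e^2-\rho w_e\le0$. From now on $t\ge1$.

**Angles.** Suppose that $i$ and $l$ both send to $j$, with $D_{ij}\ge D_{lj}$. Then $D_{il}\ge D_i\ge D_{ij}-\zeta D$. The law of cosines gives
$$\langle u_{ij},u_{lj}\rangle\le\frac{D_{lj}}{2D_{ij}}+\frac{\zeta D}{D_{lj}}\le\frac12+\zeta .$$
For any set $G$ of edges define
$$a(G)=\Big(\tfrac12A(G)^2+\tfrac12\sum_{e\in G}w_e^2\Big)^{1/2},\qquad E(G)=a(G)^2+2a(G)-\Gamma A(G).$$
Then $\|I_j\|\le(1+O(\zeta))a(G_j)$. As $a(G_j)\le A(G_j)\le k\rho$, the excess of $j$ is $\lesssim E(G_j)$. At a root it is $\lesssim a(G_j)^2-\Gamma A(G_j)$.

**Four elementary estimates.** We abbreviate $a(G),A(G)$ to $a,A$. Always $a\le A$ and $a^2\le A(A+\rho)/2$.

*(P1) We have $\Gamma\ge\rho t/2+\sqrt2$ and $\Gamma\ge\rho+1$.*

Indeed,
$$(\rho s+1)^2-(\rho t+1)\Big(\frac{\rho t}2+\sqrt2\Big)=\frac{(\rho^2-\rho)t}2+\sqrt2\,\rho\big(\sqrt{t(t+1)}-t\big)+1-\sqrt2\ \ge\ 3-2\sqrt2>0 .$$
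The second claim follows from the first if $t\ge2$, and from (4) if $t=1$.

*(P2) For disjoint $G,H$ we have $E(G\cup H)\ge E(G)+E(H)$. Moreover, for $e\notin G$,*
$$E(G\cup\{e\})\ge E(G)+w_eA(G)+w_e(w_e+1-\Gamma).$$

We have $a(G\cup H)^2=a(G)^2+a(H)^2+A(G)A(H)$, and so $a(G\cup H)\ge a(G)+a(H)/2$. Consequently
$$E(G\cup H)\ge E(G)+E(H)+A(G)A(H)-a(H).$$
The second claim is the case $H=\{e\}$. The first is trivial for empty $G$, and otherwise follows from $A(G)\ge1$.

*(P3) If $|G|\le q$ and $q\ge1$, then*
$$a^2+2a\le A\,P(q),\qquad\text{where }P(q)=\frac{\rho(q+1)}2+\sqrt{\frac{2(q+1)}q}.$$
*In particular, $E(G)\le\Gamma-1$ whenever $|G|\le t$.*

For $A\ge\rho$, the quotient $(a^2+2a)/A$ is at most $(A+\rho)/2+\sqrt{2+2\rho/A}$. On that range this function has derivative at least $\frac12-\frac1{2\rho}\ge0$, and it equals $P(q)$ at $A=\rho q$. For $0<A\le\rho$ the quotient is at most $\rho+2=P(1)\le P(q)$. For the last claim, note that
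$$\rho tP(t)=(\rho s+1)^2-1\le\Gamma(\rho t+1)-1 .$$
Hence $E(G)\le\rho t\max\{P(t)-\Gamma,0\}\le\Gamma-1$.

*(P4) If $1\le|G|\le t$, then $a^2-\Gamma A\le1-\Gamma$.*

For $1\le A\le\rho$ this follows from $(A-1)(A+1-\Gamma)\le0$. On $[\rho,\rho t]$ the upper bound $A(A+\rho)/2-\Gamma A$ is convex, and its left endpoint has just been treated. At the right endpoint we need $\rho^2s^2-1\le\Gamma(\rho t-1)$. Since $s\le t$, we have $(\rho s-1)(\rho t+1)\le(\rho s+1)(\rho t-1)$. Multiply this by $(\rho s+1)/(\rho t+1)$ and use (4).

**Trees.** Let $G$ be the edges entering the root, and $H$ the other edges of the component. If $H$ is empty, then $a(G)^2\le A(A+\rho)/2\le Ak\rho/2\le\Gamma A$, as required. Otherwise both sets have between $1$ and $t$ edges. By (P2), (P3) and (P4), the total excess is
$$\lesssim a(G)^2-\Gamma A(G)+E(H)\le(1-\Gamma)+(\Gamma-1)=0 .$$

**Cycles of length 3 or 4.** Consecutive edges $i\to j\to l$ satisfy $D_{jl}\le D_j+\zeta D\le D_{ij}+\zeta D$. On a cycle of length at most 5, all edge lengths therefore agree to within $4\zeta D$. Hence the unit vectors of the cycle sum to a vector of length $O(\zeta)$.

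For a cycle edge $e$ followed by $e'$, put $\chi_e=\langle u_e,u_{e'}\rangle$. In a triangle $\|u_e+u_{e'}\|=1+O(\zeta)$, so $\chi_e=-\frac12+O(\zeta)$.

In a quadrilateral, the inner product of $u_{e'}$ with the sum of the four vectors is at least $\chi_e+\chi_{e'}$. Thus $\chi_e+\chi_{e'}\le O(\zeta)$. The bound $D_{il}\ge D_i\ge D_{ij}-\zeta D$ on a diagonal gives $\|u_e+u_{e'}\|\ge1-O(\zeta)$, that is, $\chi_e\ge-\frac12-O(\zeta)$.

In both cases every $\chi_e$ is at most $\frac12+O(\zeta)$, and at least two of them are at most $O(\zeta)$.

Let $H$ be the edges of the component off the cycle, so $|H|\le t-1$. Let $e^*$ be a heaviest cycle edge. If a cycle edge $e$ enters $j$ and $H_j=G_j\setminus\{e\}$, the excess of $j$ is
$$\lesssim E(H_j)+w_eA(H_j)+w_e(w_e+2\chi_e-\Gamma).$$
Sum over all vertices and apply the two parts of (P2) in turn. The total excess is
$$\begin{aligned}
&\lesssim E(H)+w_{e^*}A(H)+\sum_{e\text{ on the cycle}}w_e(w_e+2\chi_e-\Gamma)\\
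&\lesssim E(H\cup\{e^*\})+\sum_{e\ne e^*\text{ on the cycle}}w_e(w_e+2\chi_e-\Gamma).
\end{aligned}$$
The first term is at most $\Gamma-1$ by (P3). Some $e\ne e^*$ has $\chi_e\le O(\zeta)$, and its term is $\lesssim1-\Gamma$ by (P4). Each remaining term is $\lesssim w_e(w_e+1-\Gamma)\le0$ by (P1).

**Longer cycles.** Now at most $k-4=t-2$ edges enter any vertex. If $k\ge6$, then
$$P(t-2)\le\frac{\rho(t-1)}2+\sqrt3\le\frac{\rho t}2+\sqrt2\le\Gamma,$$
so every vertex has excess $\lesssim0$.

If $k=5$, the component is a pentagon. The excess at the head of $e$ is
$$w_e(w_e+2-\Gamma)-w_e\|u_e-u_{e'}\|^2 .$$
By (P1), the first term is at most $w_e(0.6-\rho/2)\le0.1$. The five unit vectors sum to nearly zero, so two of them are more than $\sqrt2$ apart. These two are at most two steps apart on the cycle, whence $\sum_e\|u_e-u_{e'}\|^2\ge1$. The total excess is at most $0.5-1<0$. ∎

## 5. The global $k$-means minimum under the smallest gaps

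**Theorem 2.** For every $\eta\in(0,1)$ there is $K=O(\eta^{-2})$ with the following property. For any $k$, $\rho$ and $\mathfrak p$, if
$$D\ge K\sigma\sqrt{k\rho}\qquad\text{and}\qquad Dh\ge(1+\eta)\gamma\tau,$$
then every $(D,h)$-separated partition is the unique global minimum of $Q$.

The theorem follows from a lemma about all stable partitions of low cost, which we use again in Section 7.

**Lemma 2.** Let $0<\alpha\le1/20$ be sufficiently small. Let $\mathcal C$ be $(D,h)$-separated, with $h>0$ and $D\ge(2/\alpha)\sigma\sqrt{k\rho}$. Put $B=m\alpha^2D^2/4$.

1. Any $k$ centres of cost at most $B$ can be numbered so that $\|c_j-\mu_j\|\le\alpha D$ for all $j$.
2. Let $\mathcal S\ne\mathcal C$ be a stable partition with $Q(\mathcal S)\le B$, numbered in this way. Then
$$0<\mathrm{Loss}\le(2+2\alpha)\,\mathrm{Gain},\qquad \mathrm{Gain}\le\big(1+O(\sqrt\alpha)\big)\frac{\gamma\tau}{Dh}\,\mathrm{Loss}.$$

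*Proof.* Let $y_j$ be the distance from $\mu_j$ to the nearest centre. Minkowski's inequality over $C_j$, together with (3), gives $\sqrt{n_j}\,y_j\le\sqrt B+\sqrt{n_j}\,\sigma$. Thus $y_j\le\alpha D$. Different $\mu_j$ have different nearest centres, because they are at least $D$ apart. This proves part 1.

**Position of the moved points.** Let $c_j$ now be the gravity centre of $S_j$. Suppose that $x$ is moved from $i$ to $j$, and put $d=\|x-\mu_i\|$ and $d'=\|x-\mu_j\|$. Condition (c), the triangle inequality and stability give, respectively,
$$2d\le D_i-h,\qquad d+d'\ge D_{ij},\qquad d'\le d+2\alpha D .$$
It follows that
$$d'^2-d^2\ge D_{ij}h,\qquad D_{ij}\le D_i+2\alpha D,\qquad d\ge(\tfrac12-\alpha)D_{ij},\qquad d'\le(\tfrac12+2\alpha)D_{ij}. \tag{7}$$
In particular $x$ lies outside the core. It is also close to the midpoint of the two centres:
$$\Big\|x-\frac{\mu_i+\mu_j}2\Big\|^2=\frac{d^2+d'^2}2-\frac{D_{ij}^2}4\le2\alpha D_{ij}^2 . \tag{8}$$

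**Bounding the gain.** Let $\nu_{ij}$ be the number of points moved from $i$ to $j$. By (3) and (7),
$$\sum_j\nu_{ij}(\tfrac12-\alpha)^2D_{ij}^2\le\tau n_i .$$
Hence at most $\alpha n_i$ points leave $C_i$, and $|S_i|\ge(1-\alpha)n_i$. Define
$$\beta=\frac{2\tau}{(1-2\alpha)^2D},\qquad f_{ij}=\frac{\nu_{ij}D_{ij}}{2\beta m},\qquad w_i=\frac{n_i}m .$$
The same inequality gives $\sum_jf_{ij}\le w_i$, so Lemma 1 applies with $\zeta=2\alpha$. By (7),
$$\mathrm{Loss}\ge2\beta mhF>0. \tag{9}$$

Put $F_j=\sum_i(f_{ij}+f_{ji})$. Then $F_j\le k\rho$ and $\sum_jF_j=2F$, so $\sum_jF_j^2\le2k\rho F\le4\gamma F$.

By (8), both $x-\mu_j$ and $\mu_i-x$ are within $\sqrt{2\alpha}\,D_{ij}$ of $D_{ij}u_{ij}/2$. Formula (5) therefore gives
$$\|V_j\|\le\beta m\big(\|\delta_j\|+2\sqrt{2\alpha}\,F_j\big).$$
By Minkowski's inequality and Lemma 1,
$$\mathrm{Gain}\le\frac{\beta^2m}{1-\alpha}\Bigg(\sqrt{\sum_j\frac{\|\delta_j\|^2}{w_j}}+2\sqrt{2\alpha}\sqrt{4\gamma F}\Bigg)^2\le\big(1+O(\sqrt\alpha)\big)\beta^2m\gamma F .$$
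Together with (9), this is the stated bound on the gain.

**Bounding the loss.** Put $z_j=c_j-\mu_j=V_j/|S_j|$. For a point moved from $i$ to $j$, stability gives
$$d'^2-d^2\le2\langle x-\mu_j,z_j\rangle+2\langle\mu_i-x,z_i\rangle+\|z_i\|^2 .$$
Sum over the moved points and use (5):
$$\mathrm{Loss}\le2\sum_j\langle V_j,z_j\rangle+\alpha\sum_in_i\|z_i\|^2\le(2+2\alpha)\,\mathrm{Gain}.\qquad∎$$

*Proof of Theorem 2.* Take $\alpha$ to be a small absolute multiple of $\eta^2$, and $K=2/\alpha$. By (3), $Q(\mathcal C)\le k\rho m\sigma^2\le B$. A global minimum $\mathcal S\ne\mathcal C$ would be stable and have cost at most $B$. Lemma 2 would give $\mathrm{Gain}<\mathrm{Loss}$, and then $Q(\mathcal S)>Q(\mathcal C)$ by (6). This is a contradiction. ∎

*Remark.* There is also a version with explicit constants. By (7), $\|V_j\|\le(1+4\alpha)\beta mF_j$. Using this in place of Lemma 1, with $\alpha=1/20$, gives $\mathrm{Gain}/\mathrm{Loss}\le3.75\,k\rho\tau/(Dh)$. So the conditions $D\ge40\sigma\sqrt{k\rho}$ and $Dh\ge4k\rho\tau$ suffice.

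We can now answer the question of [1] for its own choice $h=2r$.

**Corollary 1.** Fix $\mathfrak p$. Let $g^*$ be the infimum of those $g$ for which every $(g+2r,2r)$-separated partition is a global minimum. As $k\rho\to\infty$,
$$g^*=(1+o(1))\,\frac{\mathfrak p}{4(1-\mathfrak p)}\,k\rho\,r .$$

*Proof.* The values $D=(1\pm\eta)\gamma\tau/(2r)$ grow linearly in $k\rho$, so they eventually exceed $K\sigma\sqrt{k\rho}$. Apply Theorem 2 to the larger value and Theorem 1 to the smaller. A $(D,h)$-separated partition remains separated when $D$ is decreased, so the example excludes all smaller gaps too. Finally, $\gamma\sim k\rho/2$. ∎

For equal clusters, [1] requires $g\ge kr\sqrt{k(k+2)(1+\mathfrak p)/(1-\mathfrak p)}$. This can be reduced by a factor of order $k$, and no further.

For $k=2$ and fixed $\mathfrak p$, the formulas of [1] require a gap only of order $r\sqrt\rho$. Corollary 1 shows that this does not imply optimality for large $\rho$, even when the narrow gap $2r$ is present.

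## 6. Very many clusters

It remains to treat the case in which $D$ is large compared with $r$, but not with $\sigma\sqrt{k\rho}$. Here we consider uniformly separated partitions, with common cluster radius $RD$. For $0\le y\le1/\sqrt2$ define the decreasing function
$$\ell(y)=\sqrt{1-\sqrt2\,y+y^2}=\sqrt{\tfrac12+\big(\tfrac1{\sqrt2}-y\big)^2}.$$
For $\kappa\in(0,\infty]$ put
$$R^*(\kappa)=\min_{0\le y\le\min(\sqrt\kappa,\,1/\sqrt2)}\ \frac{\ell(y)}{1+\sqrt{1-y^2/\kappa}} .$$

**Theorem 3.** Fix $\mathfrak p$, $\rho$ and $R\in(0,\frac12)$. Consider a sequence of parameter values with $D/r\to\infty$ and $k\rho\tau/D^2\to\kappa\in(0,\infty]$. Put $h=(1-2R)D$.

- (i) If $R<R^*(\kappa)$, then eventually every uniformly $(D,h)$-separated partition is the unique global minimum.
- (ii) If $R>R^*(\kappa)$, then eventually some such partition is not a global minimum.

We have $R^*(\infty)=1/(2\sqrt2)$. The missing case $\kappa=0$ is covered by Theorems 1 and 2. So for fixed $\mathfrak p$ and $\rho$, the three theorems give the asymptotic threshold for uniformly separated partitions however $k$ grows with $D/r$.

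*Proof.* Rescale so that $D=1$. Then $r,\sigma\to0$. For small $\alpha\ge0$ put
$$\psi_\alpha(y)=\frac1{R^2}\max\Big\{(R+\alpha)^2-\big(\sqrt{\ell(y)^2-\alpha}-R\big)^2,\ 0\Big\}.$$
Thus $\psi_0(y)=\max\{1-(\ell(y)/R-1)^2,0\}$. Note that $\ell(y)>R$.

**(ii)** Let $y$ attain the minimum defining $R^*(\kappa)$. Then $\kappa\psi_0(y)>y^2$. Take orthonormal vectors $e_0,\dots,e_{k-1}$. Place $m$ points at $e_0/\sqrt2$, and centre $k-1$ donors of cardinality $\rho m$ at the points $e_i/\sqrt2$, $i\ge1$.

The point $c=(1/\sqrt2-y)e_0$ is at distance $\ell(y)$ from every donor centre. Give each donor a lump at distance $R$ in the direction of $c$, with $\varepsilon=(1-o(1))\tau/R^2$.

Move the centre $e_0/\sqrt2$ to $c$ and assign all the lumps to it. The cost changes by
$$my^2-(k-1)\varepsilon\rho mR^2\psi_0(y),$$
which is eventually negative.

**(i) Choice of $\alpha$.** Put $y_0=(1-2R)/2$. On $[0,y_0]$ we have $\ell(y)\ge1-y_0>2R$, so $\psi_\alpha$ vanishes there for small $\alpha$. If $\kappa<\infty$, the hypothesis gives $\kappa\psi_0(y)<y^2$ on the compact interval $[y_0,1/\sqrt2]$. If $\kappa=\infty$, it gives $\ell>2R$ everywhere, so $\psi_\alpha\equiv0$ for small $\alpha$. In either case we can fix $\alpha,\theta>0$ such that eventually
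$$k\rho\tau\,\psi_\alpha(y)\le(1-\theta)y^2\qquad\text{for all }y\in[0,1/\sqrt2]. \tag{10}$$
We also require $\alpha\le\min(y_0,1/10)$.

**Near and far clusters.** Consider any $k$ centres. For each $i$ choose a centre nearest to $\mu_i$, and let $y_i$ be its distance from $\mu_i$. Call cluster $i$ *near* if $y_i\le\alpha$, and *far* otherwise. Near clusters choose distinct centres. Call the centres not chosen by a near cluster *free*.

A point of a near cluster is within $R+\alpha$ of its chosen centre. It is at least $1-R-\alpha\ge R+\alpha$ from the centre chosen by any other near cluster. So if all clusters are near, the cost is exactly $Q(\mathcal C)+\sum_in_iy_i^2$.

Suppose that some cluster is far. Put
$$Y=\sum_{i\text{ far}}y_i^2,\qquad y=\min(\sqrt Y,1/\sqrt2),\qquad L=\sqrt{\ell(y)^2-\alpha}.$$
There are as many free centres as far clusters, hence at most $Y/\alpha^2$.

**Claim.** *A free centre $c$ is at distance less than $L$ from at most $1/(2\alpha)$ gravity centres of near clusters.*

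Take $q$ such gravity centres, with mean $\bar\mu$ and mean squared deviation $W$. They are pairwise at least $1$ apart, so $W\ge\frac12-\frac1{2q}$. Their mean squared distance from $c$ is $W+\|\bar\mu-c\|^2$. It suffices to show that this is at least $\ell(y)^2-\frac1{2q}$. That is immediate if $y=1/\sqrt2$.

Otherwise $Y<\frac12$. Two far clusters choosing the same centre would give $Y\ge\frac12$. A far and a near cluster doing so would give $Y\ge(1-\alpha)^2>\frac12$. So the choice of centres is a bijection, and $c$ is chosen by a far cluster $j$, with $y_j\le y$.

Put $b=\|\bar\mu-\mu_j\|$. Then $W+b^2\ge1$ and $\|\bar\mu-c\|\ge|b-y_j|$.

- If $b\ge1/\sqrt2$, the mean squared distance is at least $W+(1/\sqrt2-y)^2\ge\ell(y)^2-\frac1{2q}$.
- If $b<1/\sqrt2$, it is at least $1-2by_j+y_j^2\ge\ell(y_j)^2\ge\ell(y)^2$.

This proves the claim.

**Comparison of costs.** We compare the cost of each $C_i$ under the given centres with its contribution to $Q(\mathcal C)$.

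For a far cluster, Minkowski's inequality and (3) show that the cost increases by at least $my_i^2(1-2\sigma/\alpha)$, once $2\sigma<\alpha$.

By the claim, at most $Y/(2\alpha^3)$ near clusters have a free centre at distance less than $L$ from their gravity centre. Each of them saves at most its whole cost, which is at most $\rho m\sigma^2$.

For any other near cluster, assigning all its points to its chosen centre saves nothing. A point at distance $d\le R$ from $\mu_i$ can improve on this assignment only by using a free centre. Its saving is at most the positive part of
$$(d+\alpha)^2-(L-d)^2=(L+\alpha)\big(2d-(L-\alpha)\big).$$
Eventually this is negative for all core points. The function $(2d-(L-\alpha))/d^2$ increases on $(0,L-\alpha]$, and $R\le L-\alpha$. So the saving is at most $d^2\psi_\alpha(y)$. By (3), the cluster saves at most $\rho m\tau\psi_\alpha(y)$.

Altogether,
$$\frac{\text{cost}-Q(\mathcal C)}m\ \ge\ Y\Big(1-\frac{2\sigma}\alpha-\frac{\rho\sigma^2}{2\alpha^3}\Big)-k\rho\tau\,\psi_\alpha(y).$$
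We have $Y\ge y^2>0$ and $\sigma\to0$. By (10), the right side is eventually positive for every such choice of centres.

Thus $\mu_1,\dots,\mu_k$ are the only optimal centres. Every point is strictly closest to the centre of its own cluster, so $\mathcal C$ is the only optimal partition. ∎

## 7. Discovering the partition by $k$-means++

The analysis in [1] waits for a run in which every seed hits a core. This is not necessary: it is enough that the seeds lie within a small fraction of $D$ from the true centres.

We also consider the *ball step* of Ostrovsky et al. [4], performed once after seeding. It replaces each seed by the mean of the data in a ball around that seed. The radius of the ball is one third of the distance to the nearest other seed.

**Theorem 4.** For every $\eta\in(0,1)$ there is $K=O(\eta^{-2})$ such that (i) and (ii) hold for every $(D,h)$-separated partition $\mathcal C$ with $D\ge K\sigma\sqrt{k\rho}$. Put
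$$\pi_0=8K^2(\ln k+2)\,k\rho\sigma^2/D^2 .$$

- (i) If $Dh\ge(2+\eta)\gamma\tau$, one run of $k$-means++ returns $\mathcal C$ with probability at least $1-\pi_0$.
- (ii) If $Dh>10\tau$, one run with the ball step returns $\mathcal C$ with probability at least $1-\pi_0$.

Conversely:

- (iii) Fix $k,\rho,\mathfrak p,r$ and $0<\theta<2+k\rho$. Let $Dh=\theta\tau$ and $D\to\infty$. There are uniformly $(D,h)$-separated partitions that one run of $k$-means++ misses with probability at least $\frac12-o(1)$.

Since $2+k\rho\le2\gamma\le3+k\rho$, the factor 2 in (i) is best possible for $k=2$, for $\rho\ge2$, and in the limit $k\rho\to\infty$.

*Proof.* Take $\alpha\le1/20$ to be a small multiple of $\eta^2$, and $K=2/\alpha$. The optimal cost is at most $k\rho m\sigma^2$. By [10] and Markov's inequality, the seeds have cost at most $B$ with probability at least $1-\pi_0$. Assume that they do.

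**(i)** The cost never increases. By part 1 of Lemma 2, there is a centre within $\alpha D$ of each $\mu_j$ throughout the run. That centre receives the nonempty core of $C_j$, so no cluster becomes empty. The run ends in a stable partition of cost at most $B$. If this differed from $\mathcal C$, part 2 of Lemma 2 would give $Dh\le(2+O(\sqrt\alpha))\gamma\tau$, contrary to the hypothesis.

**(ii)** The ball around the seed near $\mu_i$ lies within distance $(D_i+2\alpha D)/3+\alpha D<D_i/2$ of $\mu_i$. By condition (c), it contains no point of another cluster. It contains every point within $(D-2\alpha D)/3-\alpha D\ge D/4$ of $\mu_i$.

By (3), at most $16\tau n_i/D^2\le n_i/5$ points of $C_i$ are omitted. Their distances from $\mu_i$ sum to at most $4\tau n_i/D$. The new centre is therefore within $5\tau/D<h/2$ of $\mu_i$. By (c), the next assignment produces $\mathcal C$, and the run stops there.

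**(iii)** Take the star of Section 3, but divide the hub equally between $r\bar u$ and $-r\bar u$. With probability $1-o(1)$ there is a seed within $\alpha D$ of each gravity centre, hence one seed in each core. When the hub is seeded, the sampling weights of its two halves differ by a factor $1+o(1)$. So with probability $\frac12-o(1)$, each core has a seed and the hub's seed is $r\bar u$.

In that event each lump is at distance $D/2+o(1)$ from the seed of its donor. Since $\langle u_i,\bar u\rangle\ge1/\sqrt2$, it is at most $D/2-r/\sqrt2+o(1)$ from the hub's seed. Thus all the lumps join the hub.

After the update, the hub's centre has length $O(1/D)$. Its component along each $u_i$ is $(1+o(1))k\rho\tau/D$. Each donor's centre has retreated from $Du_i$ by $(1+o(1))2\tau/D$. As $h=\theta\tau/D$ with $\theta<2+k\rho$, the lumps stay with the hub, and the run stops at a wrong partition. ∎

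For $k\rho\ge18$ we have $\gamma\ge10$, so (ii) applies throughout the range of Theorem 2. This gives the two-sided check sought in [1] at the gap of Corollary 1. Run $k$-means++ once with the ball step, and test whether its output satisfies Definition 1 and the hypotheses of Theorem 2.

A positive answer proves optimality. Conversely, suppose that a partition satisfying these conditions with $h=2r$ exists. Then, for fixed $\mathfrak p$ and $\eta$, a negative answer has probability $O((\log k)/(k\rho))$.

## 8. Discussion

Ben-David [3] asks that a clusterability notion be efficiently testable, permit efficient clustering, explain a popular algorithm, and hold for realistic data. Theorems 2 and 4 meet the first three requirements. On the fourth our results are mostly negative. A criterion that inspects only the quantities in Definition 1 cannot accept asymptotically smaller gaps without also accepting some non-optimal partitions.

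The comparison with the margin conditions of [8] has three parts.

- For equal clusters whose cores are spread along a line, condition (1) requires $h$ of order $r\sqrt k$, whatever the value of $D$. Theorem 2 requires only about $k\tau/(2D)$ for large $k$. This tends to zero as the cores move apart.
- The order $\sqrt k$ in (1) cannot be improved when $D$ is of order $\sqrt{k\tau}$. Taking $y=\frac12$ shows that $R^*(1)<0.4$. By Theorem 3, a gap $h=0.2\sqrt{k\tau}$ can then fail to force optimality.
- Theorem 2 cannot be obtained from exactness of the Peng–Wei relaxation. Let $k=2$, $\rho=1$ and $\mathfrak p<\frac12$. Take the star with $Dh$ fixed strictly between $2\tau$ and $2r^2$, and let $D\to\infty$. The partition is optimal by Theorem 2. But the donor has $\|X_l\|^2\ge(1-o(1))mr^2$, so the necessary condition (2) fails.

## 9. Conclusions

For widely separated cores, the optimality of a partition is governed by the product of the centre distance and the gap between whole clusters. The critical value is $\gamma\mathfrak pr^2/(1-\mathfrak p)$, with $\gamma$ given by (4). Plain $k$-means++ needs about twice this value to succeed reliably in one run. With the narrow gap of [1], the core gap can be brought down to $\frac{\mathfrak p}{4(1-\mathfrak p)}k\rho r$, up to a factor $1+o(1)$, and no lower.

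The sharp constants are asymptotic in $D/r$, and we have not optimised $K$. The exact threshold for bounded $D/r$ remains open. So does the threshold in a fixed dimension, since our examples use about $k$ dimensions.
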